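# CLOSED-FORM CONJUGATE PAIRS IN ONE VARIABLE AND THE INFORMATION FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual of an entropy-type moment problem is written in terms of the conjugate $f^*$ of the primal integrand $f$. We classify the functions $f$ of one variable for which $f$ and $f^*$ are both elementary in the sense of Liouville. Up to interchange of $f$ and $f^*$ they form six families, described by conditions on algebraic functions. In particular, a shortest expression of $f'$ as a composition of algebraic functions, exponentials and logarithms has 0, 1, 2 or 4 transcendental steps. If in addition $f^*$ is entire and $f'$ increases from $-\infty$ to $+\infty$ on $(0,\infty)$, then $f^*$ is a polynomial in one real exponential.

---

Ben-Tal and Charnes [1] showed that relative entropy minimization under finitely many linear constraints has an unconstrained dual made of exponential and linear terms. They suggested that so convenient a dual is peculiar to the information functional, but did not make the claim precise there. Their last section admits a general integrand $f$, and the dual is then as explicit as the conjugate $f^*$. Many explicit conjugate pairs have since been used in entropy optimization [2], tabulated [3], or computed symbolically [4].

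This work proceeds by examples, and we know of no description of all such pairs. The closest result is Ritt's theorem [5], reproved by Risch [6]: an elementary function with an elementary inverse is a composition of algebraic functions, exponentials and logarithms. It applies to $f'$, but it allows compositions of any length and pattern. The theory of integration in finite terms [7, 8] tests a given composition for an elementary primitive, without listing those that pass.

Our aim is to produce that list. The main step is to show that, at each exponential or logarithm in the composition, either the primal or the dual variable satisfies a linear differential equation with constant coefficients. This limits the length to four, a bound attained by $(1+u^p)^{1/p}$ with $p$ irrational. The classification then yields a precise form of the suggestion in [1], as well as restrictions on the growth of $f$.

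The sections are:

1. A precise formulation of the question.
2. Some preliminaries from Differential Algebra.
3. Chains of exponentials and logarithms.
4. The links of a closed-form pair.
5. A complete classification of closed-form pairs.
6. The case of entire conjugates.
7. Rates of growth.

## 1. A PRECISE FORMULATION OF THE QUESTION

Let $dt$ be a finite measure on $T$, let $F_1,\dots,F_m$ be bounded measurable functions, and let $f$ be convex. The programs of [1, Section 7] are

$$\text{(A)}\qquad \inf\Big\{\int_T f(u(t))\,dt:\ \int_T u(t)F_i(t)\,dt=\theta_i,\ i=1,\dots,m\Big\},$$

$$\text{(B)}\qquad \sup_{x}\Big\{\sum x_i\theta_i-\int_T f^*\Big(\sum x_iF_i(t)\Big)dt\Big\}.$$

We ask when both integrands can be written in closed form. Where $f$ is smooth and strictly convex,

$$y=f'(u),\qquad f^*=uy-f,\qquad df=y\,du,\qquad df^*=u\,dy. \tag{1}$$

These formulas define $f^*$ locally for any analytic $f$ that is not affine. Convexity will not be needed for the classification.

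A function is *elementary over* a field $F$ if it lies in a field obtained from $F$ by finitely many successive adjunctions, each of an algebraic element or of the exponential or a logarithm of an element already obtained. Complex constants and arbitrary algebraic functions are allowed.

We call $f,f^*$ a *closed-form pair* if $f$ is elementary over $\mathbb C(u)$ and $f^*$ is elementary over $\mathbb C(y)$. Derivatives of elementary functions are elementary, so each of $u,y$ is then an elementary function of the other.

All functions are meromorphic on a disc, which is shrunk whenever a branch must be chosen. Algebraic closures are taken inside an algebraic closure of the field of such functions. Thus the only elements with derivative zero are the complex numbers. "Irrational" means belonging to $\mathbb C\setminus\mathbb Q$.

## 2. SOME PRELIMINARIES FROM DIFFERENTIAL ALGEBRA

Let $\partial=d/dt$, where $t$ is a nonconstant function. We use three known theorems.

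*Liouville's theorem* [8]. Let $F\supset\mathbb C$ be a field stable under $\partial$. If $G\in F$ has a primitive that is elementary over $F$, then

$$G=\partial v+\sum c_i\,\frac{\partial w_i}{w_i},\qquad v,w_i\in F,\quad c_i\in\mathbb C. \tag{2}$$

*Ax's theorem* [9]. If $t_1,\dots,t_n$ ($n\ge1$) are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(t_1,\dots,t_n,e^{t_1},\dots,e^{t_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

*Ritt's theorem* [5, 6]. If a function and its inverse are both elementary, then it is a finite composition of algebraic functions of one variable, exponentials and logarithms.

A *differential ring* will mean a $\mathbb C$-algebra of functions that is stable under $\partial$. It is *simple* if it has no nonzero proper ideal stable under $\partial$. The next two lemmas are standard in substance. The second is Liouville's device of differentiating an identity with respect to one of its transcendentals.

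**Lemma 1.** Let $A$ be simple, and let $\tau$ be transcendental over $A$ with $\partial\tau\in A$ or $\partial\tau/\tau\in A$. Let $B\supset A[\tau]$ be a differential ring algebraic over $A[\tau]$, containing $1/\tau$ in the second case. Then $B$ is simple.

*Proof.* Let $I\neq0$ be a stable ideal of $B$. A nonzero element of $I$ satisfies an equation over $A[\tau]$ with nonzero constant term, so $I\cap A[\tau]\ne0$. Let $F$ be the fraction field of $A$. The ideal generated by $I\cap A[\tau]$ in $F[\tau]$ is stable, so its monic generator $M$, of degree $d$, divides $\partial M$.

In the first case $\deg\partial M<d$, whence $\partial M=0$ and $M=1$. In the second case $\partial M=d(\partial\tau/\tau)M$, whence $M/\tau^d$ is constant and $M=\tau^d$. Either way $M$ is a unit of $B$. Clearing denominators gives $aM\in I$ with $0\ne a\in A$. Hence $I\cap A\neq0$, and $1\in I$. □

**Lemma 2.** Let $B$ be simple, and let $\delta$ be a $\mathbb C$-linear derivation of $B$ commuting with $\partial$. If $G\in B$ has a primitive that is elementary over the fraction field of $B$, then $\delta G=\partial h$ for some $h\in B$.

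*Proof.* Applying $\delta$ to (2) gives $\delta G=\partial h$, where

$$h=\delta v+\sum c_i\,\frac{\delta w_i}{w_i}. \tag{3}$$

The ideal $\{b\in B: bh\in B\}$ is nonzero. It is stable because $(\partial b)h=\partial(bh)-b\,\delta G$. Hence it contains 1. □

## 3. CHAINS OF EXPONENTIALS AND LOGARITHMS

For a nonconstant function $s$, let $[s]$ be the algebraic closure of $\mathbb C(s)$. A *chain* is a sequence $k_0,\dots,k_n$ of such fields with nonconstant *links* $t_1,\dots,t_n$, such that one of $t_i,e^{t_i}$ lies in $k_{i-1}$ and the other in $k_i$. By Ax's theorem $k_{i-1}\ne k_i$. The chain is *reduced* if also $k_{i-1}\neq k_{i+1}$ for $0<i<n$.

A reduced chain has the following property.

(∗) If $k_i$ contains both $t_i,t_{i+1}$, or both $e^{t_i},e^{t_{i+1}}$, then $t_i,t_{i+1}$ are linearly independent over $\mathbb Q$ modulo constants.

Indeed, a linear relation would make the other two functions algebraically dependent, giving $k_{i-1}=k_{i+1}$.

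**Lemma 3.** In a reduced chain the links are linearly independent over $\mathbb Q$ modulo constants, and $k_0,\dots,k_n$ are algebraically independent over $\mathbb C$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Suppose that $\sum q_it_i$ is constant, with integers $q_i$ not all zero. Assign each term $q_it_i$ to whichever of $k_{i-1},k_i$ contains $t_i$, and let $A_j\in k_j$ be the sum of the terms assigned to $k_j$.

By (∗), $A_j$ is nonconstant whenever it contains a nonzero term. The sum of the $A_j$ is constant, and $k_1,\dots,k_n$ are independent by induction. Therefore $A_0$ is nonconstant, and $t_1\in k_0$.

The same argument applied to the constant product $\prod e^{q_it_i}$ gives $e^{t_1}\in k_0$, a contradiction. This proves the first assertion, and the second follows from Ax's theorem. □

In particular a reduced chain never returns to a field it has visited. The graph whose edges are the linked pairs of fields therefore has no cycles, and a reduced chain is the unique shortest chain between its ends.

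For a closed-form pair, Ritt's theorem provides a chain from $[u]$ to $[y]$. From now on

$$[u]=k_0,\ k_1,\ \dots,\ k_n=[y]$$

is the reduced one. We call $n$ the *length* of the pair. It is the least number of exponentials and logarithms in a Ritt composition for $f'$.

## 4. THE LINKS OF A CLOSED-FORM PAIR

An *exponential polynomial* in $t$ is a finite sum $\sum p_\lambda(t)e^{\lambda t}$ with polynomial coefficients. These sums are exactly the solutions of nontrivial homogeneous linear differential equations with constant coefficients.

**Lemma 4.** For each link $t_i$ of a closed-form pair, at least one of $u,y$ is an exponential polynomial in $t_i$.

*Proof.* Put $\partial=d/dt_i$. For $j\ge i$ let $R_j$ be the algebraic closure of $k_i\cdots k_j$, and put $R_{i-1}=\mathbb C$. Let $\tau_j$ be whichever of $t_j,e^{t_j}$ lies in $k_j$. By induction on $j$, either $\partial\tau_j$ or $\partial\tau_j/\tau_j$ belongs to $R_{j-1}$, and $R_j$ is stable under $\partial$. Put $R=R_n$. In the same way, the algebraic closure $L$ of $k_0\cdots k_{i-1}$ is stable.

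By Lemma 3, $L$ and $R$ are algebraically independent. Since $\mathbb C$ is algebraically closed, the ring they generate is $B=L\otimes_{\mathbb C}R$. Lemma 1, applied in turn to the rings $L\otimes R_j$, shows that $B$ is simple.

The derivation $\delta=1\otimes\partial$ of $B$ commutes with $\partial$, and $y\,\partial u$ has the elementary primitive $f$. Lemma 2 gives

$$\partial u\otimes\partial y\in\partial B. \tag{4}$$

Make $L$ and $R$ into $\mathbb C[X]$-modules, with $X$ acting as $\partial$ on $L$ and as $-\partial$ on $R$. Then

$$B/\partial B=L\otimes_{\mathbb C[X]}R,$$

and (4) says that $\partial u\otimes\partial y$ vanishes in this module.

Now extend scalars to $\mathbb C(X)$. Over a field the tensor product of two nonzero vectors is nonzero, so one of $\partial u,\partial y$ must become zero. That element is annihilated by a nonzero polynomial in $\partial$, which proves the lemma. □

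Let $k=[s]$, let $a\in k$ be nonconstant, and let $\alpha$ be irrational. We call

$$\xi=\log a,\qquad \xi=e^a,\qquad \xi=a^\alpha$$

respectively of *logarithmic*, *exponential* and *power type* over $k$. The last two types are *multiplicative*. We give $P(\xi)$ the type of $\xi$ when $P$ is a nonconstant polynomial, with negative exponents allowed if $\xi$ is multiplicative. Elements of $k$ have *algebraic type*.

**Lemma 5.** If $u$ is an exponential polynomial in $t_i$, then either $i=1$ and $u$ has logarithmic or exponential type over $k_1$, or $i=2$ and $u$ has power type over $k_2$. In the representation $u=P(\xi)$ we have $\xi\in k_0$, and $\log\xi\in k_1$ if $\xi$ is multiplicative.

*Proof.* Write $u=\sum p_\lambda(t_i)e^{\lambda t_i}$ with all $p_\lambda\ne0$. Each $e^{\lambda t_i}$ is a constant linear combination of $u$ and its derivatives with respect to $t_i$. It therefore lies in the algebraic closure of $k_0\cdots k_i$, which has transcendence degree $i+1$. Ax's theorem, applied to $t_1,\dots,t_i,\lambda t_i$, and Lemma 3 give

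$$\lambda t_i=\sum_{j\le i}q_jt_j+\text{const},\qquad q_j\in\mathbb Q .$$

Group the terms by the fields containing them. By independence each group is constant, and by (∗) every group not containing $t_i$ has zero coefficients. Hence

$$\lambda t_i=q_it_i+q_{i-1}t_{i-1}+\text{const},$$

where the term in $t_{i-1}$ can occur only if $t_{i-1},t_i\in k_{i-1}$.

Suppose that this term occurs for no $\lambda$. Then $u\in\mathbb C[t_i,e^{\pm t_i/N}]$ for some $N$, so $u$ is algebraic over $k_{i-1}k_i$ and $i=1$. The functions $t_1,e^{t_1/N}$ are algebraically independent, so $u$ involves only the one lying in $k_0$. This gives the logarithmic or exponential type.

Otherwise $t_{i-1}=\alpha t_i+\text{const}$, with $\alpha$ irrational by (∗). Then $u$ is a Laurent polynomial in

$$e^{t_{i-1}/N}\in k_{i-2},\qquad t_i\in k_{i-1},\qquad e^{t_i/N}\in k_i .$$

By independence $i=2$ and only the first of these occurs. It is a constant multiple of $a^{\alpha/N}$, where $a=e^{t_2}\in k_2$. □

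## 5. A COMPLETE CLASSIFICATION OF CLOSED-FORM PAIRS

Below, $a,b,r$ denote algebraic functions of a parameter $s$, the numbers $\alpha,\beta$ are irrational, $c$ is a constant, and

$$D=\frac{d}{ds},\qquad \vartheta=s\frac{d}{ds}.$$

The letters $P,Q$ denote nonconstant Laurent polynomials, and $J(P)$ is the set of nonzero exponents occurring in $P$.

**Theorem 1.** Let $f$ be analytic and not affine. Then $f,f^*$ is a closed-form pair if and only if, possibly after interchanging $(u,f)$ with $(y,f^*)$, the curve $y=f'(u)$ has locally one of the following parametrizations.

| | $u$ | $y$ | Condition |
|---|---|---|---|
| I | $s$ | $r$ | $\int r\,ds$ is elementary |
| II | $P(\log s)$ | $c+\vartheta^{d-1}r$ | $P$ is a polynomial of degree $d$, and $\int r\,ds/s$ is elementary |
| III | $P(e^s)$ | $\prod_{j\in J(P)}(D+j)\,r$ | none |
| IV | $P(s^\alpha)$ | $\prod_{j\in J(P)}(\vartheta+j\alpha)\,r$ | none |
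| V | $P(\xi),\ \xi=e^a$ | $Q(\eta),\ \eta=e^b$ | (5) |
| VI | $P(\xi),\ \xi=a^\alpha$ | $Q(\eta),\ \eta=b^\beta$ | (5), and $1,\alpha,\beta$ are linearly dependent over $\mathbb Q$ |

Condition (5) is that for every $j\in J(P)$ and $l\in J(Q)$ some algebraic function $r=r_{jl}$ satisfies

$$d\log\eta=dr+r\,(j\,d\log\xi+l\,d\log\eta). \tag{5}$$

*Proof. Sufficiency.* In each row, $u$ and $y$ are elementary functions of $s$, and $s$ is an elementary function of each of them. By (1) it is enough to show that $y\,du$ or $u\,dy$ has a primitive elementary in $s$.

In I this is assumed, and in II it follows by $d-1$ integrations by parts. In III and IV put $\xi=e^s$ or $s^\alpha$, and $\partial=d/d\log\xi$. For each $j\in J(P)$ we have $y=(\partial+j)r_j$ with $r_j$ algebraic, so $y\,d(\xi^j)=d(jr_j\xi^j)$. In V and VI, (5) gives $\xi^j\,d(\eta^l)=d(l\,r_{jl}\,\xi^j\eta^l)$, and the terms with $jl=0$ integrate trivially.

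*Necessity.* Let $p$ be the largest index such that $u$ is an exponential polynomial in $t_p$, with $p=0$ if there is none. Put $k=k_p$. By Lemma 5, $p\le2$ and $u$ has one of the four types over $k$.

If $p<n$, Lemma 4 shows that $y$ is an exponential polynomial in $t_{p+1}$. Lemma 5, applied to the reversed chain, then gives $n-p\le2$. So in every case $y$ also has one of the four types over $k$.

If both types are algebraic we have I. Up to interchange, five cases remain.

*Case 1: $u$ is logarithmic and $y\in k$.* Write $u=P(t)$, with $t=\log s$, $k=[s]$ and $d=\deg P$. Let $\partial=d/dt$, which equals $\vartheta$ on $k$. The ring $k[t]$ is simple by Lemma 1, and its formal derivative $\delta$ in $t$ commutes with $\partial$. Applying Lemma 2 repeatedly to $yP'(t)$ shows that $yt^j$ has an elementary primitive for $0\le j<d$.

We claim that for $y\in k$ this property implies the form of $y$ in II. For $d=1$ take $r=y$. For $d\geq2$, Lemma 2 applied to $yt$ gives $y=\partial h$ with $h\in k[t]$. Since $\partial\delta h=0$, we have $h=ct+h_0$ with $h_0\in k$, and $y=c+\vartheta h_0$. Integration by parts shows that $h_0t^j$ has an elementary primitive for $0\le j<d-1$. The claim follows by induction on $d$.

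*Case 2: $u=P(\xi)$ is multiplicative and $y\in k$.* Choose $s$ so that $\xi=e^s$ or $s^\alpha$, and let $\partial=d/d\log\xi$. Apply Lemma 2 to $y\,\partial u$ in $k[\xi,\xi^{-1}]$, with $\delta$ zero on $k$ and $\delta\xi=\xi$. The coefficient of $\xi^j$ gives $y\in(\partial+j)k$ for each $j\in J(P)$. The polynomials $X+j$ are pairwise coprime, so Bézout's identity gives $y\in\prod_j(\partial+j)k$. This is III or IV.

In the other three cases $0<p<n$, and $u=P(\xi)$, $y=Q(\eta)$ with $\xi\in k_0$ and $\eta\in k_n$ algebraically independent over $k=[s]$. Let $\partial=d/ds$, and let $B$ be $k[\xi,\eta]$ with the multiplicative generators inverted. It is simple by Lemma 1.

Let $\delta_\xi$ be the derivation that vanishes on $k[\eta]$ and sends $\xi$ to 1 if $\xi$ is logarithmic, and to $\xi$ otherwise. Define $\delta_\eta$ likewise. These derivations commute with each other and with $\partial$. By (1) and Lemma 2, each function

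$$G_{\mu\nu}=(\delta_\xi^\mu u)\,\partial(\delta_\eta^\nu y)$$

has an elementary primitive, and has one in $B$ if $\mu+\nu\ge1$.

*Case 3: both are logarithmic.* Taking $\mu=\deg P-1$ and $\nu=\deg Q-1$, we find that $\xi\,\partial\eta$ has a representation (2). Let $h_\xi,h_\eta$ be the functions (3) for $\delta_\xi,\delta_\eta$. Then $\partial h_\xi=\partial\eta$ and $\partial h_\eta=0$, so $\delta_\eta h_\xi=1$ and $\delta_\xi h_\eta=0$. But (3) shows that $\delta_\eta h_\xi=\delta_\xi h_\eta$. This case is impossible.

*Case 4: $\xi$ is multiplicative and $\eta=\log b$.* With $\mu=1$ and $\nu=\deg Q-1$ we get $(\delta_\xi u)\,\partial\eta=\partial h$, where $h\in B$. Here $\delta_\eta h$ is constant, so for $j\in J(P)$ the coefficient of $\xi^j$ in $h$ lies in $k$. Comparing coefficients gives $r\in k$ with

$$\omega=dr+r\,\Omega, \tag{6}$$

where $\omega=d\log b$ and $\Omega=j\,d\log\xi$. The function $r$ is not constant, since $\log\xi\in k_1$ and $\eta\in k_n$ are algebraically independent.

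Take a compact Riemann surface carrying the algebraic functions involved, and a pole of $r$ on it, of order $m\ge1$. The form $\omega$ has at most simple poles, so $\omega/r$ is regular at this point. Therefore

$$\operatorname{Res}\Omega=\operatorname{Res}\Big(\frac{\omega}{r}-\frac{dr}{r}\Big)=m. \tag{7}$$

But the residue of $\Omega$ is $0$ if $\xi=e^a$, and is $j\alpha\operatorname{ord}a$ if $\xi=a^\alpha$. Neither is a positive integer, so this case is also impossible.

*Case 5: both are multiplicative.* Comparing coefficients of $\xi^j\eta^l$ in $G_{10}=\partial h$ gives (5). If both types are exponential we have V.

Otherwise we may assume that $\eta=b^\beta$, so $n\ge3$. Then (5) has the form (6), with $\omega=\beta\,d\log b$ and $\Omega=j\,d\log\xi+l\,d\log\eta$. Again $r$ is nonconstant, because $\log\xi\in k_1$ and $\log\eta\in k_{n-1}$ are independent. So (7) holds at a pole of $r$.

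For $\xi=e^a$ it reads $l\beta\operatorname{ord}b=m$, which is impossible. For $\xi=a^\alpha$ it reads

$$j\alpha\operatorname{ord}a+l\beta\operatorname{ord}b=m,$$

and we have VI. □

**Theorem 2.** The length of a closed-form pair is 0, 1, 2 or 4, and each of these values occurs for a convex $f$.

*Proof.* In the preceding proof an algebraic type accounts for no link, a logarithmic or exponential type for one, and a power type for two. The six surviving cases thus have lengths $0,1,1,2,2,4$.

Let $p>1$ be irrational and $1/p+1/q=1$. On $u>0$ the functions $u^2$, $u\log u$ and $u^p$ give closed-form pairs of lengths 0, 1 and 2. Finally,

$$f(u)=(1+u^p)^{1/p},\qquad f^*(y)=-(1-y^q)^{1/q}$$

is a closed-form pair. With $b=u^p/(1+u^p)$ it has the chain

$$[u],\quad[\log u],\quad[u^p]=[b],\quad[\log b],\quad[b^{1/q}]=[y].$$

The links are $\log u$, $p\log u$, $\log b$ and $q^{-1}\log b$. Any two consecutive ones are linearly independent over $\mathbb Q$ modulo constants, so the chain is reduced by Ax's theorem. □

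The relation between $\alpha$ and $\beta$ in VI may thus be viewed as a general form of Hölder's relation. Each of V and VI contains a family depending on an arbitrary algebraic function $\rho(s)$:

$$b=\rho+D\rho,\qquad u=e^{s-b},\qquad y=e^b,\qquad f^*=e^sD\rho;$$

$$b=\alpha\rho+\vartheta\rho,\qquad u=(sb)^\alpha,\qquad y=b^{1-\alpha},\qquad f^*=(1-\alpha)s^\alpha\vartheta\rho .$$

Here $u$ and $y$ must be nonconstant, and $df^*=u\,dy$ is checked by differentiation. For general $P,Q$, the equations (5) are a necessary and sufficient test; we do not parametrize their solutions.

## 6. THE CASE OF ENTIRE CONJUGATES

Problem (B) is unconstrained when $f'$ has range $\mathbb R$. Even among closed-form pairs this does not single out the information functional. For example, $f(u)=u^2/2-2\sqrt u$ has an algebraic conjugate that is analytic on the whole real line. The situation changes when the dual integrand is analytic on the whole complex plane.

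**Theorem 3.** A nonaffine entire function $f^*$ belongs to a closed-form pair if and only if its derivative $u$ is a polynomial in $y$, a Laurent polynomial in $e^{\lambda y}$, or a polynomial in $\cosh\sqrt{\lambda y+\mu}$, where $\lambda\ne0$ and $\mu$ are constants.

*Proof.* The first kind belongs to I. The other two belong to III, with $y$ linear or quadratic in $s$, because $D+j$ maps the polynomials onto themselves for $j\neq0$.

For the converse, apply Theorem 1 in both orientations, with $k=[s]$. If $u$ is algebraic in $y$, then it is a polynomial, being entire. Assume it is not.

Suppose first that $y=Q(\eta)$ is multiplicative, and put $\tau=\log\eta$. Then $u$ belongs to the field $\Pi$ of meromorphic functions of $\tau\in\mathbb C$ with period $2\pi i$. Neither $\tau$ nor $e^{\gamma\tau}$, for irrational $\gamma$, is algebraic over $\Pi$, since each has infinitely many distinct translates by periods. As $k=[\tau]$ or $[e^{\tau/\beta}]$, no nonconstant element of $k$ is algebraic over $\Pi$.

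Hence $u\notin k$, and the table gives $u=P(\xi)$ with $\xi$ multiplicative. Both $\xi$ and $d\log\xi/d\tau$ are algebraic over $\Pi$. The latter lies in $k$, so it is a constant $\gamma$. Then $\xi=ce^{\gamma\tau}$, which forces $\gamma\in\mathbb Q$. This makes $u$ algebraic in $y$, contrary to assumption.

Next, if $y\in k$ and $u=P(\xi)$, then $\xi$ has finitely many branches as a function of $y$. This excludes $\xi=\log s$ and $\xi=s^\alpha$. Two possibilities remain:

(i) $y$ is a polynomial in some $\tau$, and $u\in[e^\tau]$;

(ii) $u=P(e^\tau)$ and $y=(d/d\tau+j)\rho$, with $\rho\in[\tau]$ and $j\ne0$.

In both, $\tau$ is an algebraic function of $y$. Let $\tilde\tau$ be any of its branches. Since $u$ is single-valued, $e^{\tilde\tau}$ is also algebraic over $\mathbb C(u)$. Ax's theorem therefore gives $\tilde\tau=q\tau+c$ with $q\in\mathbb Q$.

Thus $\mathbb C(y,\tau)$ is Galois over $\mathbb C(y)$, and its group is a finite group of affine maps with rational multipliers. Such a group is trivial or is generated by one reflection. After adding a constant to $\tau$, the reflection is $\tau\mapsto-\tau$. Accordingly $\sigma=\tau$ or $\sigma=\tau^2$ is a rational function of $y$.

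In (i), $y$ is a polynomial in $\sigma$, so $\sigma$ is linear in $y$. The entire function $u(\tau)$ is algebraic over $\mathbb C(e^\tau)$. It has finitely many translates by $2\pi i\mathbb Z$, and hence a period $2\pi iN$. As an algebraic function of $e^{\tau/N}$ that is holomorphic on $\mathbb C\setminus\{0\}$, it is a Laurent polynomial.

In (ii), $\sigma$ is a polynomial in $y$, because $P(e^\tau)$ would be unbounded near a pole. Suppose that $\tau^2$ is not linear in $y$. Put $r=d\rho/d\tau$ and take a compact Riemann surface carrying $y,\tau,r$. On it $\tau$ and $y$ have the same poles, those of $\tau$ being of at least the same order, and

$$dy=dr+jr\,d\tau .$$

At a pole of $r$, one term would have a pole of strictly higher order than the other two: $dr$ if $\tau$ is finite there, and $jr\,d\tau$ otherwise. So $r$ is constant, and $\tau$ is linear in $y$.

In both cases, then, $u$ is a Laurent polynomial in some $e^{\tau/N}$, and $\tau$ or $\tau^2$ is linear in $y$. In the latter event $u$ is even in $\tau$, and so is a polynomial in $\cosh(\tau/N)$. □

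**Theorem 4.** Let $f'$ be an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Suppose that $f,f^*$ is a closed-form pair and that $f^*$ extends to an entire function. Then

$$f^*(y)=c_0+\sum_{j=1}^Nc_je^{j\lambda y},\qquad\lambda>0,\quad c_j\in\mathbb R. \tag{8}$$

*Proof.* The derivative $u(y)$ is real and nonconstant, and tends to 0 as $y\to-\infty$. So it is not a polynomial. As $y\to-\infty$, the function $\cosh\sqrt{\lambda y+\mu}$ either tends to infinity or has every point of $[-1,1]$ as a limit point. No nonconstant polynomial in it tends to 0.

By Theorem 3, $u$ is therefore a Laurent polynomial in $e^{\lambda y}$. It is not periodic on $\mathbb R$, so we may take $\operatorname{Re}\lambda>0$. The limit at $-\infty$ allows only positive exponents. Since $u$ is real, its leading term at $+\infty$ shows that $\lambda$ is real, and then so are all the coefficients. Integration gives (8). □

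Under these hypotheses, Problem (B) always consists of exponential and linear terms, apart from a constant. A single exponential corresponds to the information functional.

If $c_1,\dots,c_N\ge0$, then (B) is, up to a constant, itself the dual of a relative entropy problem. That problem is posed on disjoint copies of $T$, one for each $j\geq1$ with $c_j>0$, and has constraint functions $j\lambda F_i$ on the $j$-th copy.

The coefficients need not all be nonnegative, as the strictly convex function $e^y-\frac12e^{2y}+\frac13e^{3y}$ shows. What is unique is therefore the exponential form of the dual, rather than the single integrand $u\log u$.

## 7. RATES OF GROWTH

When a conjugate has no closed form, one may try to replace $f$ by a more convenient function of the same growth. Theorem 1 limits this possibility too.

**Proposition.** Let $f$ be real analytic on a half-line $(u_0,\infty)$ and belong to a closed-form pair. Suppose that, as $u\to\infty$, $y=f'(u)\to+\infty$ and $uf''(u)/f'(u)$ has a limit in $[0,\infty]$. Then one of the following holds:

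(a) $y\sim c(\log u)^q$;

(b) $\log y\sim cu^q$;

(c) $\log y=S\big((\log u)^{1/N}\big)+o(1)$.

Here $c>0$, $q$ is a positive rational number, $N$ is a positive integer, and $S$ is a polynomial.

*Proof.* Continue the parametrization of Theorem 1 along the half-line, passing isolated singular points by detours too small to affect the limits. This gives a moving point on a compact Riemann surface $X$ carrying the algebraic functions involved. If $u=P(\xi)$ is multiplicative, the Puiseux expansion of $\xi$ gives

$$\log\xi=\kappa\log u+\text{const}+O(u^{-\varepsilon}),\qquad \frac{d\log\xi}{d\log u}\to\kappa, \tag{9}$$

with $\kappa\in\mathbb Q\setminus\{0\}$ and $\varepsilon>0$. The same holds for a multiplicative $y=Q(\eta)$.

In V, $\log\eta$ is an algebraic function of $\log\xi$. Substituting (9) in its Puiseux expansion at infinity gives (c).

In VI, the function $d\log\eta/d\log\xi$ on $X$ has a limit, finite or infinite, by (9) and the hypothesis. If it is constant, (9) gives (c). If it is not, the cluster set of the moving point is finite and connected, so the point converges. The point also converges in I–IV, where one of $u,y$ is a function on $X$ tending to infinity.

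Let $z$ be a local coordinate vanishing at the limit point. Every nonzero function on $X$ is asymptotic to a constant times an integer power of $z$. Since $u,y\to\infty$, each $w\in\{u,y\}$ satisfies

- $\log w=\gamma\log z+\text{const}+o(1)$, if its type is algebraic or power;
- $w\sim\gamma(\log z)^d$, if its type is logarithmic;
- $\log w\sim\gamma z^{-d}$, if its type is exponential.

Here $\gamma\ne0$ and $d$ is a positive integer. Eliminating $z$ gives (c) in I, IV and VI, and (a) or (b) in II and III. □

Under the hypotheses of the Proposition, $f'$ therefore cannot lie between positive constant multiples of $\log\log u$, of $\exp(e^u)$, or of $u^\gamma(\log u)^q$ with $\gamma>0$ and $q\ne0$. It can grow like $(\log u)^q$, with $q>0$, exactly when $q$ is rational. In that case $f(u)=u(\log u)^q$ belongs to family III.
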